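\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cov}[1]{\|#1\|_{\Lambda_n^{-1}}}
\newcommand{\hE}{\widehat{\E}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\eh}{\widehat{e}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\gap}{\mathrm{gap}}
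\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sM}{\mathsf{M}}

\title{Offline RL with Linear Action Values:\\
One Covered Direction Suffices, but Not in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline Reinforcement Learning in large discounted Markov Decision
Processes (MDPs) where the action-value function of every policy is linear in
$d$ known features. In the smaller class of linear MDPs, the data need to cover
only one direction, the expected feature vector of the optimal policy, and
polynomial-time algorithms succeed under this condition. We show that the
statistical half of this result extends to the larger class and that the
computational half does not. From $n$ rollouts of an unknown behavior policy,
our algorithm finds a policy with suboptimality
$\widetilde{O}((1+C)\,d\,(1-\gamma)^{-2}/\sqrt{n})$, where $C$ is the unknown
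coverage ratio of a single vector. This is the usual feature coverage ratio
whenever the optimal policy meets no ties between actions. In contrast, assuming
the hardness of Learning with Errors, no polynomial-time algorithm has such a
guarantee. This holds even with constant coverage, no ties, five actions,
discount factor $1/2$, and known rewards and behavior policy.
\end{abstract}

\section{Introduction}\label{sec:intro}
In offline Reinforcement Learning (RL), a learner has to extract a good policy
from a fixed log of interactions with its environment. What it can achieve
depends on the structure of the environment and on how well the log covers it.
For \emph{linear MDPs} \citep{jin20}, very little coverage is needed. It is
enough to cover one vector, the expected feature vector or \emph{feature
occupancy} of the optimal policy \citep{zanette21,gabbianelli24}. The
\texttt{FOGAS} algorithm of \citet{neu24} attains the rate $n^{-1/2}$ under this
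condition in discounted problems. It runs in polynomial time and needs no bound
on the coverage ratio. Its authors ask whether their results extend to
\emph{linearly $Q^\pi$-realizable} MDPs, where the action values of all policies
are linear but the transitions need not be.

In this larger class, individual transitions are not enough for learning
\citep{foster22}. Trajectories are enough if the data cover \emph{every} policy
\citep{tkachuk24,tkachuk25}, and \citet{zheng26} recently achieved this in
polynomial time. Together with the online result of \citet{weisz23}, these works
suggest that the larger class is no harder than linear MDPs once trajectories
are available.

We show that under single-direction coverage this is true statistically and
false computationally. Suppose for now that the optimal action is unique in
every state that the optimal policy visits. Then coverage of its feature
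occupancy suffices for the rate $n^{-1/2}$ (Theorem~\ref{thm:upper}). However, a
polynomial-time learner that succeeds under the same condition would solve the
Learning with Errors (LWE) problem (Theorem~\ref{thm:lower}). To our knowledge,
this is the first statistical-computational gap under all-policy linear
realizability, and the first computational separation of this class from linear
MDPs. When there are ties, the usual coverage ratio is insufficient even with
infinite data (Proposition~\ref{prop:ties}). Our guarantee still holds in that
case, for the feature occupancy accumulated only in states where the action
matters.

Both theorems come from one phenomenon. Covering a direction means writing it as
a combination of observed features, with weights that may be negative. Applying
these weights to the observed rollouts predicts where a new policy will go. In a
linear MDP this prediction is unbiased. Under $Q^\pi$-realizability it is
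unbiased only in states where the action matters, and it can be negative
elsewhere. Negative mass therefore carries information: it rules out every value
parameter that distinguishes between actions in those states. Our algorithm uses
this information to convert a policy that partly follows the unknown behavior
policy into one that can be executed. Our lower bound places the negative mass
on a hyperplane that is hard to detect, and makes the optimal decision depend on
its presence. Section~\ref{sec:discussion} discusses the earlier ideas that we
build on.

\paragraph{Notation.}
For a function $g$ of states and actions and a policy $\pi$, we write
$g(x,\pi)=\sum_a\pi(a|x)g(x,a)$. We let $\|z\|_M^2=z^\top Mz$, and $e_x$ is the
indicator vector of the state $x$. The notation $\widetilde{O}$ hides
logarithmic factors.

\section{Preliminaries}\label{sec:prelim}
We consider an MDP with a finite but arbitrarily large state space $\X$, a set
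$\A$ of $A\ge2$ actions, rewards $r(x,a)\in[0,1]$, transition matrix $P$,
discount factor $\gamma\in(0,1)$ and initial state $x_0$. We write
$H=1/(1-\gamma)$. Policies are stationary and possibly stochastic unless stated
otherwise. A policy $\pi$ has value functions $q^\pi=r+\gamma Pv^\pi$ and
$v^\pi=q^\pi(\cdot,\pi)$, occupancy measure
$\mu^\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb{P}_\pi(X_t=x,A_t=a)$,
and normalized return $\rho(\pi)=\ip{\mu^\pi}{r}$. It is $\varepsilon$-optimal
if its return is within $\varepsilon$ of the largest possible one.

\begin{definition}[Linear $Q^\pi$-realizability]\label{def:real}
Let $\varphi:\X\times\A\to\R^d$ be a known feature map whose matrix $\Phi$ has
full column rank, and write $q_\theta=\Phi\theta$. The MDP is linearly
$Q^\pi$-realizable if for every policy $\pi$ there is a $\theta^\pi\in\R^d$ with
$q^\pi=q_{\theta^\pi}$.
\end{definition}

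Let $\B=\{\theta:\|q_\theta\|_\infty\le1\}$ and
$\|z\|_*=\max_{\theta\in\B}\ip{z}{\theta}$. By John's theorem we can choose
coordinates in which $\B$ lies between the Euclidean balls of radii $1$ and
$\sqrt d$. We use such coordinates in the upper bound.

The dataset consists of $n\ge2$ rollouts
$\xi_i=(X^i_0,A^i_0,R^i_0,X^i_1,\dots,X^i_L)$ of length
$L=\lceil H\log n\rceil$, so that $\gamma^L\le1/n$. The starting pairs
$(X_0^i,A_0^i)$ are arbitrary. Given these pairs, the rollouts are independent
and follow an unknown behavior policy $b$ from time $1$ on, with
$R^i_t=r(X^i_t,A^i_t)$. Independent trajectories of $b$ are a special case:
cutting each one at an independent geometric time gives starting pairs drawn
from $\mu^b$. With $\varphi_i=\varphi(X^i_0,A^i_0)$, we define
\[
\Lambda_n=\frac1n\Bigl(I+\sum_{i=1}^n\varphi_i\varphi_i^\top\Bigr).
\]
The feature occupancy of $\pi$ is $\lambda^\pi=\Phi^\top\mu^\pi$, and its
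\emph{feature coverage ratio} is $\cov{\lambda^\pi}$.

We call $x$ a \emph{decision state} if $q^\pi(x,\cdot)$ is nonconstant for at
least one policy $\pi$. These are the states of positive range in the
terminology of \citet{weisz23}. The set $\cS$ of decision states is unknown to
the learner. The \emph{pruned} occupancy measure and feature occupancy count
only the first step and the visits to $\cS$:
\[
\mu^\pi_\circ(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\ind{t=0\text{ or }x\in\cS}\,
\mathbb{P}_\pi(X_t=x,A_t=a),
\qquad \lambda_\circ^\pi=\Phi^\top\mu_\circ^\pi .
\]
If an optimal policy $\pi^*$ visits only states with a unique optimal action,
then all these states lie in $\cS$, and so
$\lambda_\circ^{\pi^*}=\lambda^{\pi^*}$.

\section{Single-direction coverage in $Q^\pi$-realizable MDPs}\label{sec:main}
Our algorithm first finds a \emph{hybrid} policy whose return can be certified
from the data. This policy follows $b$ in some states, so the learner cannot
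execute it. The algorithm then replaces it by an explicit policy that is almost
as good.

For $\theta\in\B$, let $\pi_\theta(a|x)\propto\exp(\alpha q_\theta(x,a))$ with
$\alpha=n\log A$, and let $\Pi_\alpha$ be the set of these policies. Each
$u\in\R^d$ gives a guess $\cS(u)=\{x:q_u(x,\cdot)\text{ is nonconstant}\}$ for
the decision states. The hybrid associated with $(u,\pi)$ draws its first action
from $\pi$. Afterwards it follows $\pi$ on $\cS(u)$ and $b$ elsewhere.

On a rollout, let $\tau$ be the first time $t\ge1$ with $X_t\in\cS(u)$, or $L$
if there is no such time. For a function $g$ of states and actions, define three
statistics of the rollout:
\[
\sR_u=\sum_{t=0}^{\tau-1}\gamma^tR_t,\qquad
\sT_{u,\pi}g=\gamma^\tau g(X_\tau,\pi),\qquad
\sM_{u,\pi}g=\sum_{t=1}^{\tau-1}\gamma^tg(X_t,A_t)+\sT_{u,\pi}g .
\]
The least-squares prediction of a statistic $Y$ in the direction $\lambda$ is
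\[
\hE_\lambda[Y]=\frac1n\sum_{i=1}^nw_iY(\xi_i),
\qquad w_i=\ip{\varphi_i}{\Lambda_n^{-1}\lambda}.
\]
To each triple $(\lambda,u,\pi)$ we attach a flow residual $\eh$, an error bound
$\kappa$, and a signed estimate $\mh$ of the occupancy measure of the hybrid:
\begin{align*}
\eh&=(1-\gamma)\varphi(x_0,\pi)+\hE_\lambda[\sT_{u,\pi}\varphi]-\lambda,\\
\kappa&=\|\eh\|_*+5\beta\bigl(1+\cov{\lambda}\bigr),\\
\mh(g)&=(1-\gamma)g(x_0,\pi)+\hE_\lambda[\sM_{u,\pi}g].
\end{align*}
Here $\beta$ is a confidence parameter. Finally, let
$\gap_\theta(x,a)=\max_{a'}q_\theta(x,a')-q_\theta(x,a)$, and define the test
functions
\[
\mathcal H=\Bigl\{\frac{\gap_{\theta_0+\dots+\theta_d}}
{1/n+\gap_{\theta_0}+\dots+\gap_{\theta_d}}\;:\;\theta_0,\dots,\theta_d\in\B\Bigr\}.
\]
They take values in $[0,1]$, because $\gap_\theta$ is nonnegative and
subadditive in $\theta$. Algorithm~\ref{alg:main} uses them to discard
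parameters whose action gaps sit where $\mh$ is negative. It then performs
behavior cloning with the signed weights $\mh$. Both optima are attained,
because there are finitely many sets $\cS(u)$ and $\Theta$ is a compact set
containing $0$.

\begin{algorithm}[t]
\caption{Certify, Screen and Clone}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} rollouts $\xi_1,\dots,\xi_n$ and confidence parameter $\beta$.
\STATE \emph{// Certification}
\STATE Maximize $\hE_\lambda[\sR_u]-6H^2\kappa$ over $\|\lambda\|_*\le1$,
$u\in\R^d$ and $\pi\in\Pi_\alpha$.
\STATE Let $\kappa$ and $\mh$ be the quantities attached to the maximizer.
\STATE \emph{// Screening}
\STATE $\Theta=\{\theta\in\B:\ \mh(h\cdot\gap_\theta)\ge-2H\kappa
\text{ for all }h\in\mathcal H\}$
\STATE \emph{// Cloning}
\STATE Let $\hth$ minimize $\mh(-\log\pi_\theta)$ over the convex hull of $\Theta$.
\STATE \textbf{return} $\hpi=\pi_{\hth}$.
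\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that the MDP is linearly $Q^\pi$-realizable. Let $\delta\in(0,1)$ and
\[
\beta=c\,\sqrt{\frac{d^2\log(ndHA)+\log(1/\delta)}{n}}
\]
for a sufficiently large absolute constant $c$. With probability at least
$1-\delta$, the output of Algorithm~\ref{alg:main} satisfies, simultaneously for
all comparator policies $\pi^*$,
\[
\rho(\pi^*)-\rho(\hpi)\le57H^2\beta\bigl(1+\cov{\lambda_\circ^{\pi^*}}\bigr).
\]
\end{theorem}

The algorithm needs neither the behavior policy nor a bound on the coverage
ratio. The next statement, proved in Appendix~\ref{app:ties}, shows that the
pruning cannot be removed in general.

\begin{proposition}\label{prop:ties}
There are two linearly $Q^\pi$-realizable MDPs with $d=2$, $\gamma=1/2$, and the
same features, rewards and data distribution, such that for every $n$:
the optimal policy has $\cov{\lambda^{\pi^*}}=O(1)$ in both, and every learner
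has expected suboptimality at least $1/32$ in one of them.
\end{proposition}

Algorithm~\ref{alg:main} is not computationally efficient. Our second theorem
shows that this is unavoidable under the following assumption.

\begin{assumption}[LWE with binary secrets]\label{ass:lwe}
For even $k$, let $Q=(k+1)(k+3)$ and draw $s$ uniformly from $\{-1,1\}^k$. An
LWE sample is a pair $(v,\ip{v}{s}+e\bmod Q)$, where $v$ is uniform on $\Z_Q^k$
and $e\in\Z$ is independent with probabilities proportional to
$\exp(-\pi e^2/(Q/10)^2)$. No randomized $\mathrm{poly}(k)$-time algorithm
distinguishes independent LWE samples from independent uniform elements of
$\Z_Q^k\times\Z_Q$ with constant advantage for all large even $k$.
\end{assumption}

This is LWE with a polynomial modulus and a constant noise rate. It follows from
the standard decisional LWE assumption \citep{regev09} in dimension
$\Theta(k/\log k)$, with the same modulus and noise smaller by a factor
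$O(\sqrt k)$ \citep{brakerski13,micciancio18}. Our proof uses only the
assumption as stated.

\begin{theorem}\label{thm:lower}
For each even $k\ge6$ there is a family of MDPs with $\gamma=1/2$, five actions
and $d=7+k(k+1)/2$. Its members share a feature map, a reward function and a
behavior policy $b$, all computable in time $\mathrm{poly}(d)$. Each member has
the following properties.
\begin{itemize}
\item[(a)] It is linearly $Q^\pi$-realizable, with $\|\varphi(x,a)\|_2=O(1)$ and
$\|\theta^\pi\|_2=O(\sqrt d)$.
\item[(b)] In every state visited by an optimal policy $\pi^*$, the optimal
action is unique, with an action gap of $\Omega(d^{-2})$. In particular,
$\lambda_\circ^{\pi^*}=\lambda^{\pi^*}$.
\item[(c)] If the starting pairs are drawn independently from $\mu^b$, then
$\cov{\lambda^{\pi^*}}=O(1)$ with probability at least $1-6e^{-n/320}$, in any
choice of coordinates.
\end{itemize}
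Under Assumption~\ref{ass:lwe}, no $\mathrm{poly}(d)$-time learner with access
to trajectories of $b$ returns a $d^{-3}$-optimal policy with probability at
least $2/3$ on every member, for all large $k$. The output may be any
history-dependent policy whose first action can be sampled in polynomial time.
\end{theorem}

By Theorem~\ref{thm:upper}, $\widetilde O(d^2/\varepsilon^2)$ trajectories
suffice to find an $\varepsilon$-optimal policy in this family. By
Theorem~\ref{thm:lower}, time $\mathrm{poly}(d,1/\varepsilon)$ does not.

\section{Analysis}\label{sec:analysis}
This section proves the two theorems from a sequence of lemmas. The proofs of
the lemmas are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{What remains linear}
Let $U$ be the span of all the parameters $\theta^\pi$. For $\theta\in U$, the
function $q_\theta(x,\cdot)$ is constant whenever $x\notin\cS$. For
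$f:\X\to\R$, define
\[
N^\pi f(x,a)=\E_\pi\Bigl[\sum_{t\ge1}\gamma^tf(X_t)\,\Big|\,X_0=x,A_0=a\Bigr].
\]
The first two lemmas are versions of the skipping argument of \citet{weisz23}
for discounted problems and stationary policies.

\begin{lemma}\label{lem:visits}
If $f$ vanishes outside $\cS$, then $N^\pi f\in\Phi U$ for every policy $\pi$.
Moreover, $\cS=\cS(u^*)$ for some $u^*\in U$.
\end{lemma}

Let $\tau_1\le\infty$ be the first time $t\ge1$ with $X_t\in\cS$, and define
\[
r_\circ(x,a)=\E_b\Bigl[\sum_{t<\tau_1}\gamma^tR_t\,\Big|\,x,a\Bigr],\qquad
\Gamma f(x,a)=\E_b\bigl[\gamma^{\tau_1}f(X_{\tau_1})\,\big|\,x,a\bigr],
\]
where terms with an infinite time index are zero.

\begin{lemma}\label{lem:skip}
The functions $r_\circ$ and $\Gamma f$ lie in the range of $\Phi$, for every
$f$. For any policy $\pi^*$, with $\nu_\circ$ the state marginal of
$\mu_\circ^{\pi^*}$,
\[
\ip{\mu_\circ^{\pi^*}}{r_\circ}=\rho(\pi^*),\qquad
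(1-\gamma)f(x_0)+\ip{\mu_\circ^{\pi^*}}{\Gamma f}=\ip{\nu_\circ}{f}.
\]
\end{lemma}

\subsection{Certifying a hybrid policy}
Let $\mathcal G$ consist of the functions
$\frac12(q_\theta-q_\theta(\cdot,\pi'))$ and $\frac12h\cdot\gap_\theta$, for
$\theta\in\B$, $\pi'\in\Pi_\alpha$ and $h\in\mathcal H$. Let $\mathcal Y$
consist of the statistics $\sR_u/H$, $\sT_{u,\pi}q_\theta$ and
$\sM_{u,\pi}g/H$, for $u\in\R^d$, $\pi\in\Pi_\alpha$, $\theta\in\B$ and
$g\in\mathcal G$. All of these take values in $[-1,1]$. We write $\E[Y|x,a]$ for
the mean of a statistic on a fresh rollout from $(x,a)$.

\begin{lemma}\label{lem:regression}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which the
following holds. Let $Y=\sum_jc_jY_j$ with $Y_j\in\mathcal Y$ and
$\sum_j|c_j|\le B_1$. Suppose that $\|q_\theta\|_\infty\le B_2$ and that
$|\E[Y|x,a]-q_\theta(x,a)|\le B_3/n$ for all $x,a$. Then, for all $\lambda$,
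\[
\bigl|\hE_\lambda[Y]-\ip{\lambda}{\theta}\bigr|\le(B_1+B_2+B_3)\,\beta\cov{\lambda}.
\]
\end{lemma}

The next two lemmas show that every guess $u$ gives a valid certificate, and
that the correct guess gives a tight one.

\begin{lemma}\label{lem:sound}
On $\mathcal E$, take any $\lambda$, $u$ and $\pi\in\Pi_\alpha$. Let
$\widetilde\rho$ and $\widetilde\mu$ be the return and the occupancy measure of
the associated hybrid. Then $|\hE_\lambda[\sR_u]-\widetilde\rho|\le H\kappa$.
Also, $|\mh(g)-\ip{\widetilde\mu}{g}|\le H\kappa$ for every $g\in\mathcal G$
that vanishes outside $\cS\times\A$.
\end{lemma}

\begin{lemma}\label{lem:complete}
On $\mathcal E$, for every policy $\pi^*$ there is a $\pi\in\Pi_\alpha$ such
that the triple $(\lambda,u^*,\pi)$ with $\lambda=\lambda_\circ^{\pi^*}$
satisfies
\[
\hE_\lambda[\sR_{u^*}]\ge\rho(\pi^*)-3H\beta\cov{\lambda},\qquad
\kappa\le9\beta\bigl(1+\cov{\lambda}\bigr).
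\]
\end{lemma}

\subsection{Removing the behavior policy}
The selected guess $u$ can be wrong, so the hybrid may rely on $b$ in states
where the action matters. To imitate it, we need a policy that does as well as
the hybrid under $\mh$ against every possible value parameter. For a nonnegative
measure, maximum likelihood over $\Pi_\alpha$ gives such a policy. For a signed
measure, no policy need do well against all of $\B$. The screening step keeps
all true value parameters, and ensures that $\mh$ acts like a nonnegative
measure on the convex hull of the parameters it keeps.

\begin{lemma}\label{lem:clone}
On $\mathcal E$, the return $\widetilde\rho$ and the error bound $\kappa$ of the
hybrid selected by Algorithm~\ref{alg:main} satisfy
$\rho(\hpi)\ge\widetilde\rho-5H^2\kappa$.
\end{lemma}

\subsection{The proof of Theorem~\ref{thm:upper}}
On $\mathcal E$, Lemmas~\ref{lem:sound} and~\ref{lem:clone} give
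$\rho(\hpi)\ge\hE_\lambda[\sR_u]-6H^2\kappa$ for the selected triple, which
maximizes the right-hand side. The triple of Lemma~\ref{lem:complete} is
feasible, because $\mu_\circ^{\pi^*}$ has mass at most one and hence
$\|\lambda_\circ^{\pi^*}\|_*\le1$. Therefore
\[
\rho(\hpi)\ge\rho(\pi^*)-3H\beta\cov{\lambda_\circ^{\pi^*}}
-54H^2\beta\bigl(1+\cov{\lambda_\circ^{\pi^*}}\bigr),
\]
which implies the claim.\qed

\subsection{The hard instances}\label{sec:hard}
We first turn LWE into the problem of detecting a hyperplane. Let $m_1=k+1$ and
$m_2=k+3$. These numbers are odd and coprime, and $Q=m_1m_2$. Let $D$ be the law
of a vector $y\in\Z^k$ with independent coordinates, each the sum of two
independent variables that are uniform on
$\{-\frac{m_j-1}2,\dots,\frac{m_j-1}2\}$ for $j=1,2$. For $s\in\{-1,1\}^k$, put
\[
p_s(y)=\frac12-\frac18\sum_{j=1}^2\cos\frac{2\pi\ip{y}{s}}{m_j},\qquad
\eta=\frac1{m_2^2},\qquad
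\omega=\mathbb{P}_{y\sim D}\bigl(\ip{y}{s}=0\bigr),\qquad
\Delta=\frac{\eta\omega}{32}.
\]
By symmetry $\omega$ does not depend on $s$. It is rational and can be computed
exactly in polynomial time by convolution.

\begin{lemma}\label{lem:plane}
The following hold for every $s$.
\begin{itemize}
\item[(i)] On the support of $D$ we have $|\ip ys|<Q$. If $\ip ys=0$ then
$p_s(y)=1/4$, and otherwise $p_s(y)\ge1/4+\eta$. Also, $\omega\ge1/Q$.
\item[(ii)] $\E_D[p_s(y)F(y)]=\frac12\E_D[F(y)]$ for all polynomials $F$ of
degree at most two.
\item[(iii)] A randomized polynomial-time map, not depending on $s$, sends an
LWE sample to a pair $(y,\ell)$ with $y\sim D$ and
$\ell\sim\mathrm{Bernoulli}(p_s(y))$. It sends a uniform sample to $y\sim D$ and
an independent fair bit. Both statements hold up to total variation $2^{-k}$.
\end{itemize}
\end{lemma}

The family consists of a \emph{null} MDP $M_0$ and one \emph{planted} MDP $M_s$
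for each $s$. The actions are $0,\dots,4$. The states are $x_0$, two absorbing
states $\top$ and $\bot$, and the intermediate states $(j,y)$ for $j\in\{1,2\}$
and $y$ in the support of $D$. Features have the form
$\varphi=(1,r,c_0,c_1,c_2,c_3,z)$, where $r$ is the reward and the block $z$
consists of a scalar and a symmetric $k\times k$ matrix, with the Frobenius
inner product. Define
\[
z_{j,y}=\Bigl(3-j,\ \frac{yy^\top}{Q^2}\Bigr),\qquad
z_0=\Bigl(\frac12-\eta,\ \frac{\E_D[yy^\top]}{4Q^2}\Bigr),\qquad
\bar z=z_0+(\eta\omega,0).
\]
The rewards and features, common to all members, are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llccc}
\toprule
state & action & $r$ & $(c_0,c_1,c_2,c_3)$ & $z$\\
\midrule
$x_0$ & $0$ & $0$ & $(\frac14-\Delta,0,0,0)$ & $0$\\
$x_0$ & $a\in\{1,2,3\}$ & $0$ & $c_a=1$, all others $0$ & $0$\\
$x_0$ & $4$ & $0$ & $(\frac14,\,1,\,-\frac14-\eta,\,\eta)$ & $-\bar z/2$\\
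$(j,y)$ & $a$ & $\frac12$ & $(0,0,0,0)$ & $\ind{a=1}\,z_{j,y}$\\
$\top$ & $a$ & $\ind{a=1}$ & $(1,0,0,0)$ & $0$\\
$\bot$ & $a$ & $\frac12\ind{a=1}$ & $(0,0,0,0)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The behavior policy is uniform on $\{0,1,2,3\}$ at $x_0$. It plays $0$ in the
intermediate states and $1$ in $\top$ and $\bot$. Thus it only visits pairs with
$z=0$.

Given a function $p$ and a vector $\zeta$, define a signed kernel that is linear
in the features:
\begin{equation}\label{eq:kernel}
\begin{aligned}
\bar P(\cdot|x,a)=e_\bot&+\bigl(c_0+\ip z\zeta\bigr)(e_\top-e_\bot)\\
&+\sum_yD(y)\Bigl[\bigl(c_1p(y)+c_2\bigr)(e_{(1,y)}-e_\bot)
+c_3(e_{(2,y)}-e_\bot)\Bigr].
\end{aligned}
\end{equation}
Its row $(x_0,4)$ gives mass $D(y)(p(y)-\frac14-\eta)$ to $(1,y)$ and mass
$\eta D(y)$ to $(2,y)$.
\begin{itemize}
\item In $M_0$ we take $p\equiv1/2$, $\zeta=(1/8,0)$ and $P=\bar P$.
\item In $M_s$ we take $p=p_s$ and $\zeta=(0,ss^\top/4)$. For each $y$ with
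$\ip ys=0$, the two masses above are $-\eta D(y)$ and $\eta D(y)$. We obtain $P$
from $\bar P$ by setting both of them to zero.
\end{itemize}

Action $4$ moves the feature occupancy in a direction that the data never cover.
Playing action $1$ in the intermediate states moves it back. In $M_s$ the
cancellation is exact, and action $4$ is optimal. In $M_0$ the cancellation
falls slightly short, and $\zeta$ makes the remainder costly.

\begin{lemma}\label{lem:instances}
The kernels above are stochastic, and $M_0$ and all $M_s$ satisfy
properties (a)--(c) of Theorem~\ref{thm:lower}. The optimal first action is $0$
in $M_0$ and $4$ in $M_s$. Any policy that takes a different first action with
probability $\varrho$ has suboptimality at least $\varrho\Delta/4$.
\end{lemma}

\subsection{The proof of Theorem~\ref{thm:lower}}
Suppose that a learner as in the theorem exists. Among the pairs played by $b$,
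only $(x_0,1)$ has a transition law that varies within the family. Given access
to samples that are either LWE samples or uniform, we simulate this transition
as follows. We convert a fresh sample into $(y,\ell)$ by
Lemma~\ref{lem:plane}(iii), and move to $(1,y)$ if $\ell=1$ and to $\bot$
otherwise. Up to negligible total variation, the learner then sees trajectories
of $M_s$ in the LWE case and of $M_0$ in the uniform case. We sample the first
action of its output and answer ``LWE'' if this action is $4$.

We have $\Delta\ge1/(32(k+3)^4)$, so $d^{-3}\le\Delta/40$ for large $k$. By
Lemma~\ref{lem:instances}, a $d^{-3}$-optimal policy takes the optimal first
action with probability at least $9/10$. Hence we answer ``LWE'' with
probability at least $3/5-o(1)$ on LWE samples, and at most $2/5+o(1)$ on
uniform ones. This contradicts Assumption~\ref{ass:lwe}.\qed

\section{Discussion}\label{sec:discussion}

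\paragraph{Relation with previous work.}
Optimizing over feature occupancies with a least-squares flow equation comes
from \citet{gabbianelli24}, \citet{hong24} and \citet{neu24}. Skipping states
where the action does not matter is due to \citet{weisz23}. Stopped returns and
hybrid policies were used offline by \citet{tkachuk24} and \citet{zheng26}, and
Lemma~\ref{lem:sound} rests on their observation that hybrids have linear action
values for any guess. Maximizing a valid lower bound on the return is the usual
pessimism principle \citep{jiang20,zanette21}. Our cloning step is inspired by
\citet{moulin25}, who imitate an expert under $Q^\pi$-realizability using
samples from its occupancy measure. We have only a signed and partly incorrect
estimate of that measure, which is why we introduce screening.
Lemma~\ref{lem:plane} combines modulus switching \citep{brakerski13}, cosine
labels \citep{song21}, and the mixing of periods used to prove hardness under
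Massart noise \citep{diakonikolas22}. The MDP construction is new. An earlier
statistical-computational gap in RL, due to \citet{kane22}, assumes linearity of
the optimal value functions only.

\paragraph{Computational and statistical efficiency.}
\texttt{FOGAS} has suboptimality
$\widetilde O(Hd\,(1+\cov{\lambda^{\pi^*}}^2)/\sqrt n)$ in linear MDPs. Our
bound has the same dependence on $d$ and $n$ and is linear in the coverage
ratio. It has one more factor of $H$, and it counts rollouts instead of
transitions. We do not claim that its dependence on $d$ or $H$ is optimal. The
hard instances are very close to the tractable case. Their rewards are known and
linear, $M_0$ is a linear MDP, and the kernel of $M_s$ differs from a linear one
in a single row.

\paragraph{Data coverage assumptions.}
The policy optimization results of \citet{tkachuk24}, \citet{tkachuk25} and
\citet{zheng26} require coverage of all policies. \citet{zhao26} need to cover
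only one policy, but they address evaluation and assume bounded density ratios.
Our condition is weaker than covering the second moments of the comparator, and
hence weaker than single-policy concentrability. To see this, let the starting
pairs be i.i.d.\ with feature second moment $\Sigma$, and suppose that
$\E_{\mu^{\pi^*}}[\varphi\varphi^\top]\preceq C^*\Sigma$. Then
$\ip{\lambda_\circ^{\pi^*}}{\theta}^2\le C^*\|\theta\|_\Sigma^2$ for all
$\theta$. The matrix Chernoff bound \citep{tropp12} gives
$\Sigma\preceq O(\log(2d/\delta))\Lambda_n$ with probability $1-\delta$, so
$\cov{\lambda_\circ^{\pi^*}}^2=O(C^*\log(2d/\delta))$. In the planted instances
no finite $C^*$ exists, so Theorem~\ref{thm:lower} is consistent with the
efficient algorithm of \citet{zheng26}.

\paragraph{Possible extensions.}
We assume exact realizability and a single stationary behavior policy. Under
misspecification, decision states would have to be defined with a margin, and
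Lemma~\ref{lem:visits} would need a quantitative version. With a behavior policy
that changes over time, hybrids need no longer have linear action values.
Finally, our hardness result concerns inverse-polynomial accuracy. It leaves
open whether every fixed accuracy can be reached in time polynomial in $d$ when
the horizon and the coverage ratio are constant.

\begin{thebibliography}{99}\small

\bibitem[Brakerski et~al.(2013)]{brakerski13}
Z.~Brakerski, A.~Langlois, C.~Peikert, O.~Regev, and D.~Stehl\'e.
Classical hardness of learning with errors. \emph{STOC}, 2013.

\bibitem[Diakonikolas et~al.(2022)]{diakonikolas22}
I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren.
Cryptographic hardness of learning halfspaces with Massart noise.
\emph{NeurIPS}, 2022.

\bibitem[Foster et~al.(2022)]{foster22}
D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu.
Offline reinforcement learning: Fundamental barriers for value function
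approximation. \emph{COLT}, 2022.

\bibitem[Gabbianelli et~al.(2024)]{gabbianelli24}
G.~Gabbianelli, G.~Neu, M.~Papini, and N.~Okolo.
Offline primal-dual reinforcement learning for linear MDPs.
\emph{AISTATS}, 2024.

\bibitem[Hong and Tewari(2024)]{hong24}
K.~Hong and A.~Tewari.
A primal-dual algorithm for offline constrained reinforcement learning with
low-rank MDPs. arXiv:2402.04493, 2024.

\bibitem[Jiang and Huang(2020)]{jiang20}
N.~Jiang and J.~Huang.
Minimax value interval for off-policy evaluation and policy optimization.
\emph{NeurIPS}, 2020.

\bibitem[Jin et~al.(2020)]{jin20}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan.
Provably efficient reinforcement learning with linear function approximation.
\emph{COLT}, 2020.

\bibitem[Kane et~al.(2022)]{kane22}
D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan.
Computational-statistical gap in reinforcement learning. \emph{COLT}, 2022.

\bibitem[Micciancio(2018)]{micciancio18}
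D.~Micciancio.
On the hardness of learning with errors with binary secrets.
\emph{Theory of Computing}, 14(13), 2018.

\bibitem[Moulin et~al.(2025)]{moulin25}
A.~Moulin, G.~Neu, and L.~Viano.
Inverse Q-learning done right: Offline imitation learning in
$Q^\pi$-realizable MDPs. arXiv preprint, 2025.

\bibitem[Neu and Okolo(2024)]{neu24}
G.~Neu and N.~Okolo.
Offline RL via feature-occupancy gradient ascent. arXiv preprint, 2024.

\bibitem[Regev(2009)]{regev09}
O.~Regev.
On lattices, learning with errors, random linear codes, and cryptography.
\emph{Journal of the ACM}, 56(6), 2009.

\bibitem[Song et~al.(2021)]{song21}
M.~J. Song, I.~Zadik, and J.~Bruna.
On the cryptographic hardness of learning single periodic neurons.
\emph{NeurIPS}, 2021.

\bibitem[Tkachuk et~al.(2024)]{tkachuk24}
V.~Tkachuk, G.~Weisz, and Cs.~Szepesv\'ari.
Trajectory data suffices for statistically efficient learning in offline RL with
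linear $q^\pi$-realizability and concentrability. \emph{NeurIPS}, 2024.

\bibitem[Tkachuk et~al.(2025)]{tkachuk25}
V.~Tkachuk, Cs.~Szepesv\'ari, and X.~Tan.
Trajectory data suffices for statistically efficient policy evaluation in
fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability.
arXiv:2510.03494, 2025.

\bibitem[Tropp(2012)]{tropp12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem[Weisz et~al.(2023)]{weisz23}
G.~Weisz, A.~Gy\"orgy, and Cs.~Szepesv\'ari.
Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if
you learn what to ignore. \emph{NeurIPS}, 2023.

\bibitem[Zanette et~al.(2021)]{zanette21}
A.~Zanette, M.~J. Wainwright, and E.~Brunskill.
Provable benefits of actor-critic methods for offline reinforcement learning.
\emph{NeurIPS}, 2021.

\bibitem[Zhao and Qin(2026)]{zhao26}
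Y.~Zhao and X.~Qin.
Safe to switch: Target-covered off-policy evaluation via policy replacement.
arXiv:2612.28655, 2026.

\bibitem[Zheng(2026)]{zheng26}
Z.~Zheng.
Computationally efficient offline policy optimization with all-policy linear
realizability. arXiv:2611.11423, 2026.

\end{thebibliography}

\appendix
\section*{\Large Appendix}

\section{Missing proof of Section~\ref{sec:main}}\label{app:ties}
We prove Proposition~\ref{prop:ties}. The states are $x_0$, $x_1$ and two
absorbing states $\top,\bot$. The reward is $1$ in $\top$ and $0$ elsewhere. The
two actions differ only at $x_0$. The features are
\[
\varphi(x_0,0)=(\tfrac38,0),\quad \varphi(x_0,1)=(\tfrac12,-\tfrac14),\quad
\varphi(x_1,\cdot)=(0,1),\quad \varphi(\top,\cdot)=(2,0),\quad
\varphi(\bot,\cdot)=0 .
\]
In both MDPs, action $0$ leads from $x_0$ to $\top$ with probability $3/8$ and
to $\bot$ otherwise. All rollouts start from $(x_0,0)$, so the data have the
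same law.

In the first MDP, action $1$ leads to $\top$ or $x_1$ with equal probability,
and $x_1$ leads to $\bot$. Every policy has $\theta^\pi=(1,0)$, and action $1$
is optimal. The second coordinate of $\lambda^{\pi^*}$ is
$\frac12(-\frac14+\frac12\cdot\frac12)=0$.

In the second MDP, action $1$ leads to $\top$ with probability $1/4$ and to
$\bot$ otherwise, and $x_1$ leads to $\top$. Every policy has
$\theta^\pi=(1,1)$, and action $0$ is optimal.

In both cases $\lambda^{\pi^*}$ is a bounded multiple of $\varphi(x_0,0)$, so
$\cov{\lambda^{\pi^*}}=O(1)$. The wrong first action loses $1/16$ of return in
either MDP. The expected suboptimalities of any learner in the two MDPs
therefore sum to $1/16$.\qed

\section{Missing proofs of Section~\ref{sec:analysis}: the upper bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:visits}}
By linearity it suffices to consider $f=e_x$ with $x\in\cS$. Suppose first that
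$q^\pi(x,\cdot)$ is nonconstant, and pick $a$ with $q^\pi(x,a)\ne v^\pi(x)$. Let
$\pi'$ play $a$ at $x$ and agree with $\pi$ elsewhere. Then
$v^{\pi'}\ne v^\pi$, since equality would give $q^{\pi'}=q^\pi$ and hence
$v^\pi(x)=v^{\pi'}(x)=q^\pi(x,a)$. With $P_\pi$ the state transition matrix of
$\pi$,
\[
(I-\gamma P_\pi)(v^\pi-v^{\pi'})=q^{\pi'}(\cdot,\pi)-v^{\pi'}=c\,e_x
\]
for some scalar $c$, which is nonzero because $I-\gamma P_\pi$ is invertible.
Therefore
\[
N^\pi e_x=\gamma P(I-\gamma P_\pi)^{-1}e_x=(q^\pi-q^{\pi'})/c\in\Phi U .
\]
Now let $\pi$ be arbitrary. Since $x\in\cS$, there are $\pi_1,a,a'$ with
$q^{\pi_1}(x,a)\ne q^{\pi_1}(x,a')$. Along the segment from $\pi$ to $\pi_1$,
the difference of these two action values is a nonzero rational function, so it
has finitely many zeros. Thus $\pi$ is a limit of policies of the first kind,
and $N^\pi e_x\in\Phi U$ by continuity.

Finally, for each $x\in\cS$, the vectors $u\in U$ with $q_u(x,\cdot)$ constant
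form a proper subspace of $U$. Any $u^*\in U$ outside these finitely many
subspaces has $\cS(u^*)=\cS$.\qed

\subsection{Proof of Lemma~\ref{lem:skip}}
Let $\sigma$ follow $\pi^*$ on $\cS$ and $b$ elsewhere. Let
$\tau_1,\tau_2,\dots$ be the successive times $t\ge1$ with $X_t\in\cS$. Given
$f$, let $f'$ equal $f-(\Gamma f)(\cdot,\sigma)$ on $\cS$ and zero elsewhere. By
the strong Markov property,
\[
N^\sigma f'(x,a)=\sum_{j\ge1}\E_\sigma\bigl[\gamma^{\tau_j}f(X_{\tau_j})
-\gamma^{\tau_{j+1}}f(X_{\tau_{j+1}})\,\big|\,x,a\bigr]=\Gamma f(x,a).
\]
So $\Gamma f$ is in the range of $\Phi$ by Lemma~\ref{lem:visits}, and so is
$r_\circ=q^\sigma-\Gamma v^\sigma$.

The function $q^{\pi^*}$ is constant in the action wherever $\sigma$ and $\pi^*$
differ. Hence it solves the Bellman equation of $\sigma$, and
$q^\sigma=q^{\pi^*}$. Similarly, $N^\pi f$ is the unique solution of
$q=\gamma P(f+q(\cdot,\pi))$. If $f$ vanishes outside $\cS$, then
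$N^{\pi^*}f\in\Phi U$, and the same argument gives $N^\sigma f=N^{\pi^*}f$.

Consequently, the process that draws its first action from $\pi^*$ and then
follows $\sigma$ has the same return and the same pruned occupancy measure as
$\pi^*$. For this process, both identities follow by splitting the trajectory at
the times $0,\tau_1,\tau_2,\dots$ and applying the strong Markov property.\qed

\subsection{Proof of Lemma~\ref{lem:regression}}
\emph{Covering.} Fix any $n$ rollouts and consider their $nL$ states at times
$t\ge1$. Let $W_x$ be the span of the vectors $\varphi(x,a)-\varphi(x,a')$, so
that $x\notin\cS(u)$ if and only if $W_x\perp u$. Given $u$, let $W$ be the sum
of the spaces $W_x$ over the listed states outside $\cS(u)$. A listed state is
outside $\cS(u)$ exactly when $W_x\subseteq W$, and $W$ is already the sum of at
most $d$ of these spaces. So the stopping times of the $n$ rollouts take at most
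$(nL+1)^d$ joint values as $u$ varies.

Apart from $u$, each of the four types of statistics in $\mathcal Y$ has at most
$d+3$ parameters in $\B$. Move each of them by at most $\epsilon$ in the norm
$\|\Phi\cdot\|_\infty$. Then a softmax policy moves by at most $2\alpha\epsilon$
in $\ell_1$ in each state, $\gap_\theta$ moves by at most $2\epsilon$, and
$h\in\mathcal H$ moves by at most $4(d+1)n\epsilon$. So the statistic moves by
at most $K\epsilon$, where $K=9dn+3\alpha$. Hence the vectors
$(Y(\xi_i))_{i\le n}$, $Y\in\mathcal Y$, have an $n^{-1/2}$-cover in
$\ell_\infty$ of size at most
$\mathcal N=4(nL+1)^d(3K\sqrt n)^{d(d+3)}$.

\emph{Concentration.} Condition on the starting pairs. Put
$a_i=(n\Lambda_n)^{-1/2}\varphi_i$, so that $\sum_ia_ia_i^\top\preceq I$. With
independent uniform signs $\varsigma_i$, let
\[
Z=\sup_{Y\in\mathcal Y}\Bigl\|\sum_ia_i\bigl(Y(\xi_i)-\E Y(\xi_i)\bigr)\Bigr\|_2,
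\qquad
Z'=\sup_{Y\in\mathcal Y}\Bigl\|\sum_i\varsigma_ia_iY(\xi_i)\Bigr\|_2 .
\]
Symmetrization gives $\E e^{tZ}\le\E e^{2tZ'}$ for $t>0$. Given the rollouts,
passing to the cover changes $Z'$ by at most $1$, since
$\|\sum_ia_ic_i\|_2\le\|c\|_2$ for all $c\in\R^n$. Using also a $1/2$-net of the
unit sphere, $Z'$ is at most $1$ plus twice the maximum of $5^d\mathcal N$
Rademacher sums, each $1$-subgaussian. Thus
$\E e^{tZ}\le5^d\mathcal Ne^{2t+8t^2}$. By the Chernoff bound, with probability
at least $1-\delta$,
\[
Z\le2+\sqrt{32\log(5^d\mathcal N/\delta)}\le\beta\sqrt n ,
\]
where the last step holds for a large enough $c$. This is the event
$\mathcal E$.

\emph{Conclusion.} On $\mathcal E$, replacing each $Y(\xi_i)$ by its conditional
mean changes $\hE_\lambda[Y]$ by at most $B_1\beta\cov\lambda$. Since
$\frac1n\sum_iw_i^2\le\cov\lambda^2$, replacing these means by
$\ip{\varphi_i}\theta$ changes it by at most $B_3\cov\lambda/n$. Finally,
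\[
\Bigl|\frac1n\sum_iw_i\ip{\varphi_i}{\theta}-\ip\lambda\theta\Bigr|
=\frac1n\bigl|\ip{\Lambda_n^{-1}\lambda}{\theta}\bigr|
\le\frac{\cov\lambda\|\theta\|_2}{\sqrt n}
\le B_2\sqrt{\frac dn}\,\cov\lambda ,
\]
using $\Lambda_n^{-1}\preceq nI$. The claim follows from
$\beta\ge\sqrt{d/n}\ge1/n$.\qed

\subsection{Proof of Lemma~\ref{lem:sound}}
Let $\sigma$ be the stationary policy that follows $\pi$ on $\cS(u)$ and $b$
elsewhere. Up to and including $X_\tau$, a rollout has the same law under
$\sigma$ as under $b$. Also, $\sigma$ agrees with $\pi$ at $X_\tau$ unless
$\tau=L$. The definition of $\eh$ gives, for every $\theta$,
\begin{equation}\label{eq:residual}
\hE_\lambda[\sT_{u,\pi}q_\theta]-\ip\lambda\theta
=\ip{\eh}{\theta}-(1-\gamma)q_\theta(x_0,\pi).
\end{equation}

For the first claim, take $\theta=\theta^\sigma$ and
$Y=\sR_u+\sT_{u,\pi}q_\theta$. We have
$q^\sigma(x,a)=\E[\sR_u+\gamma^\tau q^\sigma(X_\tau,\sigma)\,|\,x,a]$, so
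Lemma~\ref{lem:regression} applies with $(B_1,B_2,B_3)=(2H,H,H)$. Since
$\widetilde\rho=(1-\gamma)q^\sigma(x_0,\pi)$, Equation~\eqref{eq:residual} gives
\[
\bigl|\hE_\lambda[\sR_u]-\widetilde\rho\bigr|
\le H\|\eh\|_*+4H\beta\cov\lambda\le H\kappa .
\]

For the second claim, Lemma~\ref{lem:visits} gives a $\theta$ with
$q_\theta=N^\sigma f$, where $f=g(\cdot,\sigma)$. Both $q_\theta$ and
$g+q_\theta$ are bounded by $H$ in absolute value, and
\[
q_\theta(x,a)=\E\Bigl[\sum_{t=1}^{\tau-1}\gamma^tg(X_t,A_t)
+\gamma^\tau(g+q_\theta)(X_\tau,\sigma)\,\Big|\,x,a\Bigr].
\]
So Lemma~\ref{lem:regression} applies to
$Y=\sM_{u,\pi}g+\sT_{u,\pi}q_\theta$ with $(B_1,B_2,B_3)=(2H,H,2H)$. Since
$\ip{\widetilde\mu}{g}=(1-\gamma)(g+q_\theta)(x_0,\pi)$,
Equation~\eqref{eq:residual} gives
$|\mh(g)-\ip{\widetilde\mu}{g}|\le H\|\eh\|_*+5H\beta\cov\lambda\le H\kappa$.\qed

\subsection{Proof of Lemma~\ref{lem:complete}}
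We first match $\lambda=\lambda_\circ^{\pi^*}$ with a softmax policy. The
function $F(\theta)=\ip{\mu_\circ^{\pi^*}}{-\log\pi_\theta}$ is convex and
nonnegative, and $F(0)\le\log A$. Let $\bar\theta$ minimize it over $\B$, and
set $\pi=\pi_{\bar\theta}$. Then $\nabla F(\bar\theta)=\alpha z$, where
$z=\sum_x\nu_\circ(x)\varphi(x,\pi)-\lambda$. First-order optimality and the
symmetry of $\B$ give $\ip z{\bar\theta}=-\|z\|_*$. By convexity,
\[
\log A\ge F(0)-F(\bar\theta)\ge-\alpha\ip z{\bar\theta}=\alpha\|z\|_* ,
\]
so $\|z\|_*\le1/n$.

The mean of $\sR_{u^*}$ is within $H/n$ of $r_\circ$.
Lemmas~\ref{lem:skip} and~\ref{lem:regression}, with
$(B_1,B_2,B_3)=(H,H,H)$, give the first inequality.

For the second, fix $\theta\in\B$ and let $f=q_\theta(\cdot,\pi)$. The mean of
$\sT_{u^*,\pi}q_\theta$ is within $2/n$ of $\Gamma f$. The same two lemmas, with
$(B_1,B_2,B_3)=(1,1,2)$, give
\[
\bigl|\ip{\eh-z}{\theta}\bigr|
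=\bigl|(1-\gamma)f(x_0)+\hE_\lambda[\sT_{u^*,\pi}q_\theta]-\ip{\nu_\circ}{f}\bigr|
\le4\beta\cov\lambda .
\]
Thus $\|\eh\|_*\le1/n+4\beta\cov\lambda$, and the bound on $\kappa$
follows.\qed

\subsection{Proof of Lemma~\ref{lem:clone}}
Since $\frac1n\sum_i|w_i|\le\cov\lambda$, the linear functional $\mh$ satisfies
$|\mh(g)|\le H(1+\cov\lambda)\|g\|_\infty$. As $\beta\ge1/n$, this gives
\begin{equation}\label{eq:small}
|\mh(g)|\le H\kappa/5\qquad\text{whenever }\|g\|_\infty\le1/n .
\end{equation}

\emph{The true parameter passes the screening.} Let
$\theta=\theta^{\hpi}/H\in\B\cap U$. For each $h\in\mathcal H$, the function
$\frac12h\cdot\gap_\theta\in\mathcal G$ is nonnegative and vanishes outside
$\cS\times\A$. Lemma~\ref{lem:sound} gives
$\mh(h\cdot\gap_\theta)\ge-2H\kappa$, so $\theta\in\Theta$.

\emph{Nonnegativity extends to the convex hull.} By Carath\'eodory's theorem,
$\hth=\sum_{j=0}^dp_j\theta_j$ for some $\theta_j\in\Theta$ and a probability
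vector $p$. Let $h\in\mathcal H$ be the test function built from
$p_0\theta_0,\dots,p_d\theta_d$. By its definition,
\[
\gap_{\hth}=\sum_{j=0}^dp_j\,h\cdot\gap_{\theta_j}+\frac hn .
\]
A softmax policy loses at most $(\log A)/\alpha=1/n$ against the greedy action.
So $q_{\hth}(\cdot,\hpi)-q_{\hth}$ is uniformly within $1/n$ of $\gap_{\hth}$.
The definition of $\Theta$ and two applications of~\eqref{eq:small} give
\begin{equation}\label{eq:hull}
\mh\bigl(q_{\hth}(\cdot,\hpi)-q_{\hth}\bigr)\ge-3H\kappa .
\end{equation}

\emph{First-order optimality.} The cloning objective need not be convex, but it
is differentiable and is minimized over a convex set. Its gradient at $\hth$ is
$\alpha\,\mh(\varphi(\cdot,\hpi)-\varphi)$, and this vector has a nonnegative
inner product with $\theta-\hth$. Together with~\eqref{eq:hull}, this shows that
$g=q_\theta-q_\theta(\cdot,\hpi)$ satisfies $\mh(g)\le3H\kappa$.

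Now $Hg=q^{\hpi}-v^{\hpi}$, and $g/2\in\mathcal G$ vanishes outside
$\cS\times\A$. The performance-difference identity and Lemma~\ref{lem:sound}
yield
\[
\widetilde\rho-\rho(\hpi)=H\ip{\widetilde\mu}{g}
\le H\bigl(\mh(g)+2H\kappa\bigr)\le5H^2\kappa .
\]
This is the claim.\qed

\section{Missing proofs of Section~\ref{sec:analysis}: the lower bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:plane}}
(i) Each coordinate of $y$ is at most $k+1$ in absolute value, so
$|\ip ys|\le k(k+1)<Q$. If $\ip ys=0$, both cosines equal one. Otherwise
$\ip ys$ is not divisible by both $m_1$ and $m_2$, and
\[
p_s(y)-\tfrac14\ge\tfrac18\bigl(1-\cos(2\pi/m_2)\bigr)
=\tfrac14\sin^2(\pi/m_2)\ge\eta .
\]
Since $k$ is even, $\ip ys$ is distributed as the difference of two i.i.d.\
variables, each taking at most $k(k+1)+1\le Q$ values. By Cauchy--Schwarz, they
coincide with probability at least $1/Q$.

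(ii) Every coordinate of $y$ is uniform modulo $m_1$ and modulo $m_2$. A
monomial $F$ of degree at most two misses some coordinate. Integrating over that
coordinate gives $\E_D[F(y)\exp(2\pi\mathrm i\ip ys/m_j)]=0$. Taking real parts
proves the claim.

(iii) Let $(v,w)$ be the given sample. Choose $j\in\{1,2\}$ uniformly, and put
$m=m_j$ and $m'=Q/m$. There is a unique decomposition
$v\equiv m'v'+v''\pmod Q$ with $v'\in\Z_m^k$ and
$v''\in\{-\frac{m'-1}2,\dots,\frac{m'-1}2\}^k$. Given $j$, the vectors $v'$ and
$v''$ are independent and uniform. Draw $y$ from $D$ conditioned on
$y\equiv v'\pmod m$, one coordinate at a time. Since $D$ is uniform modulo $m$,
given $j$ the vector $y$ has law $D$ and is independent of $v''$ and of the LWE
noise $e$.

For an LWE sample,
\[
\frac wQ\equiv\frac{\ip ys}{m}+\frac{\ip{v''}s+e}{Q}\pmod 1 .
\]
The last term is symmetric, and its law does not depend on $s$. Its variance is
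at most $k/(12m^2)+1/100$. Hence
\[
\E\Bigl[\cos\frac{2\pi w}{Q}\,\Big|\,y,j\Bigr]=\chi_j\cos\frac{2\pi\ip ys}{m_j},
\qquad\text{where}\qquad
\chi_j=\E\cos\frac{2\pi(\ip{v''}s+e)}{Q}.
\]
The inequality $\cos t\ge1-t^2/2$ gives $\chi_j\ge1/2$ for $k\ge6$. Set $\ell=1$
with probability $\frac12-\frac1{4\chi_j}\cos(2\pi w/Q)\in[0,1]$. Averaging over
$j$ gives $\mathbb P(\ell=1|y)=p_s(y)$. If instead $w$ is uniform and
independent of $v$, the cosine has conditional mean zero, and $\ell$ is an
independent fair bit.

Each $\chi_j$ is a product of one-dimensional expectations. So all probabilities
used by the map can be computed to exponential precision in polynomial time.\qed

\subsection{Proof of Lemma~\ref{lem:instances}}
\emph{The kernels.} All rows sum to one. In every member,
$\ip{z_{j,y}}\zeta\in[0,1/4]$: it equals $(3-j)/8$ in $M_0$ and
$\ip ys^2/(4Q^2)$ in $M_s$. So all rows other than $(x_0,4)$ are nonnegative. In
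that row, the intermediate states have nonnegative masses by
Lemma~\ref{lem:plane}(i), and their total mass is $1/4$ by
Lemma~\ref{lem:plane}(ii). Part (ii) also gives
$\sum_{j,y}\bar P((j,y)|x_0,4)\,z_{j,y}=z_0$ in every member. The modification
in $M_s$ adds $\sum_{y:\ip ys=0}\eta D(y)(z_{1,y}-z_{2,y})=(\eta\omega,0)$ to
this sum. Therefore
\begin{equation}\label{eq:cancel}
\sum_{j,y}P\bigl((j,y)\,|\,x_0,4\bigr)\,z_{j,y}=
\begin{cases}z_0&\text{in }M_0,\\ \bar z&\text{in }M_s.\end{cases}
\end{equation}
We have $\ip{\bar z}\zeta\in[0,1/16]$, directly in $M_0$ and
by~\eqref{eq:cancel} in $M_s$. So the mass $\frac14-\frac12\ip{\bar z}\zeta$ of
$\top$ lies in $[0,1/4]$, and the mass of $\bot$ is at least $1/2$.

\emph{Property (a).} In $M_s$, the kernels $P$ and $\bar P$ differ in one row,
by a combination of the vectors $e_{(1,y)}-e_{(2,y)}$ with $\ip ys=0$. In these
states every action earns $1/2$ and leads to $\bot$. So
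$v^\pi(1,y)=v^\pi(2,y)$ for every $\pi$. In all members we thus have
$q^\pi=r+\gamma\bar Pv^\pi$, which is linear in the features
by~\eqref{eq:kernel}. The first six coordinates of $\theta^\pi$ are $O(1)$. Its
last block is $\gamma(v^\pi(\top)-v^\pi(\bot))\zeta$, of norm
$O(k)=O(\sqrt d)$. The features are bounded because $\|y\|_2\le Q$.

\emph{Property (b).} Action $1$ is optimal in $\top$ and $\bot$, with gaps $1$
and $1/2$, and the optimal values are $v^*(\top)=2$ and $v^*(\bot)=1$. In
$(j,y)$, action $1$ is optimal with gap $\frac12\ip{z_{j,y}}\zeta$, and
$v^*(j,y)=1+\frac12\ip{z_{j,y}}\zeta$. It follows that
$q^*(x_0,a)=\frac12(1+G(a))$, where
\[
G(a)=P(\top|x_0,a)+\frac12\sum_{j,y}P\bigl((j,y)\,|\,x_0,a\bigr)\ip{z_{j,y}}\zeta .
\]
We have $G(0)=\frac14-\Delta$ and $G(a)\le\frac18$ for $a\in\{1,2,3\}$.
By~\eqref{eq:cancel}, $G(4)=\frac14$ in $M_s$, while
$G(4)=\frac14-\frac{\eta\omega}{16}=\frac14-2\Delta$ in $M_0$. So the optimal
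first action is as claimed, with gap $\Delta/2=\Omega(d^{-2})$. Any other first
action loses at least $\Delta/4$ of normalized return. In $M_0$ the optimal
policy visits no intermediate state. In $M_s$ it visits only those with
$\ip ys\ne0$, where the gap is at least $1/(8Q^2)=\Omega(d^{-2})$.

\emph{Property (c).} The $z$-block of $\lambda^{\pi^*}$ is zero. In $M_0$ this
is because $\pi^*$ only plays pairs with $z=0$. In $M_s$ the block equals
$(1-\gamma)(-\bar z/2+\gamma\bar z)=0$ by~\eqref{eq:cancel}.

Let $\psi_1,\dots,\psi_6$ be the features of $(x_0,0),\dots,(x_0,3)$, $(\top,1)$
and $(\bot,1)$. Their $z$-blocks vanish. Their first six coordinates form a
matrix with bounded entries whose determinant has absolute value
$\frac12(\frac54-\Delta)\ge\frac12$. (Since the vectors $z_{j,y}$ span the last
block, this also shows that $\Phi$ has full rank.) Hence
$\lambda^{\pi^*}=\sum_la_l\psi_l$ with $|a_l|=O(1)$.

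Each of these six pairs has probability at least $1/40$ under $\mu^b$. By the
Chernoff bound, all their empirical frequencies are at least $1/80$, except with
probability $6e^{-n/320}$. In that case, for every $\theta$,
\[
\ip{\lambda^{\pi^*}}{\theta}^2\le80\Bigl(\sum_la_l^2\Bigr)\,
\frac1n\sum_{i=1}^n\ip{\varphi_i}{\theta}^2 .
\]
This inequality does not depend on the coordinates, and it implies
$\cov{\lambda^{\pi^*}}^2\le80\sum_la_l^2=O(1)$.\qed

\end{document}
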